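# Lowering PartIR: Correct SPMD Code with the Least Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A partitioning compiler turns a tensor program into code for a mesh of devices, and it decides how much those devices communicate. Alabed et al. proved that the lowering of PartIR:Core to SPMD code preserves semantics, but their theorem does not constrain communication. We give a lowering that is: 1) **Correct**: it preserves the semantics of every well-typed program on every mesh, and never sends more than the original translation; 2) **Optimal for each tensor**: if partial sums are neither sliced nor shared, it reduces each tensor and brings it to all its uses with exactly the minimum number of words, even compared with protocols that use nonlinear coding; and 3) **Near-optimal for whole programs**: under the same condition, protocols that code across tensors gain nothing on a 1D mesh, and at most a factor 3 on a 2D mesh or 4 on a 3D mesh.

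## 1 Introduction

Large neural networks run on many accelerators, and moving tensors between them is a major cost. Partitioners such as GSPMD [2] and PartIR [1] generate this communication automatically. In PartIR, a partitioning is a program in PartIR:Core, a language of tiling loops, reduction loops and slices. The main theorem of [1] says that translating Core to SPMD code preserves the meaning of programs.

That translation can be wasteful, since it gathers the result of every tiling loop. Later fusion passes remove some of the waste, with no guarantee on how much remains. Rink et al. [3] give a guarantee for one redistribution without reductions, relative to other sequences of the same collectives. A Core program also has reductions, and it may use one tensor in many layouts.

We strengthen the correctness theorem to a theorem of correctness and optimality. The lowering itself is simple, and the difficulty lies in the lower bound. Counting what devices must send or receive is not tight in the presence of sums. Nor can one bound each entry separately: there are four independent sums that cost 16 words separately and at most 15 together (Appendix B.2). We identify a structure in Core programs that rules out such savings.

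### 1.1 Contributions

- A lowering of all well-typed Core programs that fuses the reductions, gathers and slices applied to a tensor (Section 3).
- A proof of correctness with an exact formula for the minimum communication of each tensor in a normal program. The same schedule keeps the busiest device within a factor 2 of optimal, up to rounding (Theorem 1).
- Whole-program bounds, with a general factor that is tight up to $2+o(1)$ (Theorem 1 and Proposition 3).
- A variant that is optimal on every tier of a hierarchical network at once (Theorem 2).

## 2 Background

### 2.1 Device meshes

A mesh is a set of named axes. Axis $a$ has size $|a|$ and coordinates $[a]=\{0,\dots,|a|-1\}$. For a set $S$ of axes, put $[S]=\prod_{a\in S}[a]$. A *device* $p$ has a coordinate $p_a$ on every axis, and $P$ is the number of devices. We write $p|_S$ for restriction and $p[a{:=}j]$ for an update.

### 2.2 PartIR:Core

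The syntax of Core is [1, Appendix C]

$$v::=op(\bar x)\mid \mathtt{loop}_a\,\sigma\,(\lambda r_a.e)\mid \mathtt{slice}\ d\ x[r_a],\qquad e::=\mathtt{let}\ x=v\ \mathtt{in}\ e\mid\mathtt{yield}(x).$$

A loop evaluates its body for each $r_a\in[a]$. It concatenates the results along dimension $d$ if $\sigma$ is `#tile<d>`, and adds them if $\sigma$ is `#sum`. A slice cuts dimension $d$ into $|a|$ equal chunks and selects chunk $r_a$. Typing checks shapes and forbids a loop over $a$ where $r_a$ is already in scope. We write $⟦e⟧\gamma$ for the value of $e$ in environment $\gamma$, and assume that tensor variables have distinct names.

Let $\Gamma\vdash e:\tau$. The *level* of a tensor variable $x\in\Gamma$ is the set of axes whose range variables precede it in $\Gamma$. An *admissible input* gives each device $p$ a tensor $x(p)$ that depends only on the coordinates in the level of $x$. It defines an environment $\gamma_p$ by $x\mapsto x(p)$ and $r_a\mapsto p_a$.

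### 2.3 The existing translation

In this notation, the theorem "Correctness of translation" of [1] says that the translated program leaves $⟦e⟧\gamma_p$ on each device $p$.

That translation emits one collective per loop, run by each of the $P/|a|$ groups of devices along the loop's axis $a$. Suppose the body yields $n$ entries. A tiling loop becomes an `all_gather`, costing $|a|(|a|-1)n$ words per group. A sum becomes an `all_reduce`, costing $2(|a|-1)n$ words per group [4]. Call the total $\mathrm{vol}_0(e)$.

Consider this fragment on the mesh $\{a{:}4,b{:}4\}$:

```
%y = loop "b" [#tile<0>] (%rb) {
  %s = loop "a" [#sum] (%ra) {
    %x = matmul(slice 1 (slice 0 %u[%rb])[%ra], slice 0 %w[%ra])
    yield %x }
  yield %s }
... loop "b" ... (%rb) { %z = f(slice 1 %y[%rb]) ... }
```

If `%x` has $n$ entries, the translation sends $72n$ words to get from `matmul` to `f`. Fusing the gather and the slice into an `all_to_all` leaves $36n$. We will see that the minimum is $27n$.

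## 3 SPMD code generation

### 3.1 Flattening

We first list the definitions of $e$ in order, placing the definitions in a loop body before the loop's own. A loop whose body yields $y$ becomes $x:=\mathrm{tile}_{a,d}\,y$ or $x:=\mathrm{sum}_a\,y$. Each variable now has a value on every device:

| Equation | Value $x(p)$ | $\mathrm{ax}(x)$ |
|---|---|---|
| $x:=op(\bar y)$ | $op(\bar y(p))$ | $\bigcup_i\mathrm{ax}(y_i)$ |
| $x:=\mathrm{slice}_{a,d}\,y$ | chunk $p_a$ of $y(p)$ along $d$ | $\mathrm{ax}(y)\cup\{a\}$ |
| $x:=\mathrm{tile}_{a,d}\,y$ | concatenation of the $y(p[a{:=}j])$ along $d$ | $\mathrm{ax}(y)\setminus\{a\}$ |
| $x:=\mathrm{sum}_a\,y$ | $\sum_j y(p[a{:=}j])$ | $\mathrm{ax}(y)\setminus\{a\}$ |

For an input, $\mathrm{ax}(x)$ is its level. By induction, $x(p)$ depends only on $p|_{\mathrm{ax}(x)}$.

A *root* is an input or the result of an $op$. Every other variable has one parent, its operand, so the variables form a tree under each root. A variable is *required* if it is an operand of an $op$ or the result of the program. Only roots and required variables will be materialized.

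### 3.2 Normal programs

A *use* of a variable is an occurrence as an operand or as the result. A program is *normal* if every proper ancestor of a sum, within its tree, is used exactly once and is not a slice.

Thus partial sums flow only into their loops, while the completed sum may be tiled, sliced and shared freely. This is the form obtained by wrapping an operation in a nest of loops, which is how the rewrite rules of [1, Section 5.2] introduce sums.

Every program can be normalized. Replace each offending $x:=\mathrm{sum}_a\,y$ by $y':=\mathrm{id}(y);\ x:=\mathrm{sum}_a\,y'$, where $\mathrm{id}$ counts as an $op$. The fresh root $y'$ has one use, and no other use count changes. Values and $\mathrm{vol}_0$ are also unchanged.

### 3.3 Items

Let $x$ be a root and $S=\mathrm{ax}(x)$. The devices with $p|_S=q$ form a *site*, and they all hold the same tensor. Its entries $\xi(q,u)$, regarded as independent variables, are *atoms*.

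In a normal program there are a set $K\subseteq S$ and a positive integer $\mu$ such that every entry of every required variable under $x$ has the form $\mu c$, where

$$c=\sum_{k\in[K]}\xi((q',k),u),\qquad q'\in[S\setminus K].\tag{1}$$

This is Lemma 5. We call the forms $c$ that occur *items*. The sites of the atoms of $c$ are its *team*, and $s(c)$ is their number. The *consumers* $B(c)$ are the devices on which $c$ occurs in some required variable.

An item is *plain* if $s(c)=1$ and *summed* otherwise. A summed item is *remote* if no consumer lies in any of its sites. Define

$$\kappa(c)=\begin{cases}|B(c)\setminus H|&\text{if $c$ is plain with site $H$},\\ s(c)+|B(c)|-2&\text{if $c$ is summed and not remote},\\ s(c)+|B(c)|-1&\text{if $c$ is remote}.\end{cases}$$

### 3.4 Routing

Fix an integer $\delta\ge1$. All communication trees below are balanced and $\delta$-ary.

- **Plain items.** If $B(c)\subseteq H$, nothing is sent. Otherwise a *delegate* in $H$ sends $c$ to a device of $B(c)\setminus H$, which broadcasts it down a tree on that set.
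- **Summed items that are not remote.** Choose a consumer lying in one of the sites as *owner*, and a delegate in every other site. Add the atoms up a tree on these devices, rooted at the owner. Broadcast from the owner down a tree on $B(c)$.
- **Remote items.** Choose a delegate in every site and add the atoms up a tree on the delegates. Send the sum to a consumer, which broadcasts it down a tree on $B(c)$.

Each route uses exactly $\kappa(c)$ words. Within a site, delegates are chosen round-robin over the items of $x$.

The *delivery* of $x$ runs these routes in parallel. Each device then assembles the required variables under $x$ by table lookup and multiplication by $\mu$. A round is one all-to-all with variable message lengths. A delivery takes at most $2P-1$ rounds for $\delta=1$, and at most $2\lceil\log_\delta P\rceil+1$ for $\delta\ge2$.

The **lowering** $e^\star$ flattens and normalizes $e$, delivers the inputs, and then runs each $op$ locally on all devices, followed by the delivery of its result. Its volume is $\mathrm{vol}(e^\star)=\sum_c\kappa(c)$, summed over the items of all roots.

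## 4 Correctness and optimality

### 4.1 Competing protocols

A *protocol* for a set of roots is a fixed sequence of messages between pairs of devices. Each device starts with the atoms it holds. A message is a function of its sender's atoms and previously received messages. At the end, each device must compute its values of all required variables under those roots, for every value of the atoms.

The lower bounds hold in both of the following models.

- **Finite.** Entries lie in a finite field $\mathbb F$ whose characteristic does not divide $P$. All functions are arbitrary. A message from an alphabet $A$ costs $\log_{|\mathbb F|}|A|$ words.
- **Real.** Entries are real, each message is one real word, and all functions are differentiable. As in Abelson's model [5], regularity prevents packing several reals into one.

The *volume* of a protocol is its total cost. Its *load* is the largest amount sent, or received, by one device.

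### 4.2 Guarantees

Call a root *summed* if it has summed items. The *width* $w$ of a normal program is the largest number of pairwise incomparable sets among the $\mathrm{ax}(x)$ of its summed roots.

**Theorem 1 (Correctness and optimality of translation).** Let $\Gamma\vdash e:\tau$ on any mesh.

1. For every admissible input, $e^\star$ leaves $⟦e⟧\gamma_p$ on each device $p$. Moreover $\mathrm{vol}(e^\star)\le\mathrm{vol}_0(e)$.

Suppose also that $e$ is normal.

2. For each root $x$, the minimum volume of a protocol for $x$ is exactly $\sum_c\kappa(c)$, summed over the items of $x$. The delivery of $x$ attains it. If some protocol for $x$ has load $L$, the delivery has load at most $2\delta\lceil L\rceil$.

3. Let $\mathrm{OPT}$ be the minimum volume of a protocol for all roots together. Then
$$\mathrm{vol}(e^\star)\le(w+1)\,\mathrm{OPT}.$$
If all summed roots have the same set $\mathrm{ax}(x)$, and there are $R$ remote items, then
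$$\mathrm{vol}(e^\star)\le\min\{\mathrm{OPT}+R,\ \tfrac32\mathrm{OPT}\}.$$
If they also have the same set $K$, then $\mathrm{vol}(e^\star)=\mathrm{OPT}$.

The last case includes every normal program on a 1D mesh. On 2D and 3D meshes, $w\le2$ and $w\le3$ respectively.

Mesh axes often correspond to networks of different speeds. Order the axes $a_1,\dots,a_k$ from slowest to fastest. An *$\ell$-cluster* is a class of devices that agree on $a_1,\dots,a_\ell$.

**Theorem 2 (Hierarchical networks).** Let $x$ be a root of a normal program. Suppose that $x$ is not summed, or that $\mathrm{ax}(x)$ contains every axis. Then a single protocol for $x$ minimizes the volume between $\ell$-clusters for all $\ell=1,\dots,k$ simultaneously.

**Proposition 3 (The width matters).** For every $w\ge2$ there is a normal program of width $w$ with $\mathrm{vol}(e^\star)\ge(1-2^{1-w})\frac w2\,\mathrm{OPT}$.

**Proof sketch.** Full proofs are in the appendices. For the lower bound, we split the information in each message into two parts. The first concerns the items its receiver wants, and totals one word per consumer that lacks an item. The second is the remainder. The teams of one root are equal or disjoint, so each remainder can be charged to the sender's team. A submodularity argument shows that a team pays $s(c)-2$ per item, and one more word per remote item.

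## 5 Evaluation

We evaluate the formula on the mesh $\{a{:}m,b{:}m\}$, for a root with $n$ entries per device. The root varies along both axes except in the last row.

| Producer | Uses | Translation of [1], before fusion | Minimum |
|---|---|---|---|
| tile $a$ on dim 0, $b$ on dim 1 | slice $b$ on dim 0, $a$ on dim 1 | $m^2(m^2-1)n$ | $m(m-1)n$ |
| sum $a$, tile $b$ on dim 0 | slice $b$ on dim 1 | $m(m-1)(m+2)n$ | $(m-1)(2m+1)n$ |
| sum $a$, tile $b$ on dim 0 | two uses, slicing $b$ on dim 0 and on dim 1 | $m(m-1)(m+2)n$ | $3m(m-1)n$ |
| sum $a$, root replicated along $b$ | unsliced | $2m(m-1)n$ | $(m-1)(m+2)n$ |

The first row is a permutation, as treated in [3], and the saving exceeds a factor $P$. The second row is the example of Section 2.3. It has $n$ items of cost $2m-2$ and $(m-1)n$ remote items of cost $2m-1$.

An `all_reduce` followed by an `all_to_all` costs $3m(m-1)n$. Theorem 1 shows that this fusion is suboptimal in the second row and optimal in the third.

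## 6 Discussion and limitations

**Scope of optimality.** As in [1], every $op$ runs on every device. Its result is treated as arbitrary, apart from the replication recorded by $\mathrm{ax}$. Choosing a different partitioning, or exploiting the algebra of an $op$, may save more. For a program that is not normal, optimality holds only for its normalized form.

**Arithmetic.** The lowering reassociates sums, so correctness is stated in exact arithmetic.

**Table size and memory.** Routing tables can be computed in time polynomial in $P$, the program length and the local tensor sizes. Unlike PartIR's collectives, they grow with the mesh. Operands are delivered early and kept until their last use, and we do not claim optimal peak memory. The lowering has not been implemented.

## 7 Related work

The language and the correctness statement come from Alabed et al. [1], and Lemma 4 recasts their argument. The closest optimality result is by Rink et al. [3]. Their redistributions are optimal among sequences of collectives up to a final permutation, and also obey a memory bound. Theorem 1 adds reductions and multiple uses, and compares with coded protocols.

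Einsummable [6] combines aggregation and repartitioning in exchange programs found by search. Yang [7] characterizes optimal bandwidth for standard collectives and for redistribution on general topologies, mainly for schedules that merge and copy data. Patarasuk and Yuan [4] analyze a single all-reduce, and Zhou and Sun [8] study it under coding. We claim no novelty for the cost of an isolated collective, or for routing by reduction and broadcast. Our contribution is the matching bound for their compositions in a program.

Deriving messages from the dataflow of individual entries goes back at least to Amarasinghe and Lam [9]. The sets $\mathrm{ax}(x)$ resemble the varying axes tracked by JAX's `shard_map`. Lemma 7 uses the standard fact that independent inputs stay independent given a transcript, and an inequality in the style of the partition bound for secret keys [10]. Proposition 3 uses the disjoint recovery sets of the simplex code, familiar from coded private information retrieval [11].

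## 8 Conclusion and Future Work

PartIR:Core can be lowered correctly while spending, in a normal program, the least possible communication on each tensor. It remains open to determine the exact optimum when partial sums are sliced or shared, and the exact whole-program optimum in general. A compact encoding of the routes in terms of mesh axes would also be useful.

## A Correctness and optimality of the translation

### A.1 Flat programs

**Lemma 4.** Let $\Gamma\vdash e:\tau$, and let $z$ be the result variable of the flattened program. For every admissible input and every device $p$, we have $z(p)=⟦e⟧\gamma_p$.

*Proof.* We use induction on $e$, for all $\Gamma$ and all admissible inputs. The case of `yield` is immediate.

For $\mathtt{let}\ x=v\ \mathtt{in}\ e_2$, we first show that $x(p)=⟦v⟧\gamma_p$. For operations and slices this holds by definition. Suppose $v$ is a loop over $a$ with body $e_1$, whose result variable is $z_1$. Since $r_a\notin\Gamma$, no input depends on $p_a$. The input is admissible for $\Gamma,r_a$, and in that context device $p[a{:=}j]$ has environment $\gamma_p\cup\{r_a\mapsto j\}$. By induction,

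$$z_1(p[a{:=}j])=⟦e_1⟧(\gamma_p\cup\{r_a\mapsto j\}).$$

Concatenating or adding over $j$ gives $x(p)=⟦v⟧\gamma_p$.

It follows that $x(p)$ depends only on axes whose range variables are in $\Gamma$. The input extended by $x$ is therefore admissible for $\Gamma,x$, and the induction hypothesis for $e_2$ applies. ∎

**Lemma 5.** For each root $x$ of a normal program there are $K\subseteq S=\mathrm{ax}(x)$ and a product $\mu$ of axis sizes such that every entry of a required variable under $x$, on every device, is $\mu$ times a form (1).

*Proof.* The proper ancestors of a sum each have one use. So every variable of the tree is an ancestor or a descendant of that sum, and all sums lie on one path. Let $x=y_0,\dots,y_m$ be the path to the deepest sum, with $m=0$ if there is none. Its steps are tiles and sums, and $y_0,\dots,y_{m-1}$ are not required.

We show by induction on $i$ that

$$y_i(p)[v]=\mu_i\sum_{k\in[K_i]}\xi\big((p|_{D_i},\,f_i(v),\,k),\ u_i(v)\big),$$

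where $S=D_i\sqcup E_i\sqcup K_i$, where $f_i(v)\in[E_i]$, and where $f_i$ and $u_i$ do not depend on $p$. Initially $D_0=S$ and $\mu_0=1$.

For a tile over $a$, an index $v$ determines a chunk number $j$ and an index $v'$, and the entry is $y_i(p[a{:=}j])[v']$. If $a\in D_i$, move $a$ to $E_{i+1}$ with coordinate $j$. Otherwise reuse the expression for $v'$.

For a sum over $a$, move $a$ to $K_{i+1}$ if $a\in D_i$. Otherwise multiply $\mu_i$ by $|a|$.

Take $K=K_m$ and $\mu=\mu_m$. Below $y_m$ there are only tiles and slices, so each entry there is an entry of $y_m$ on some device. ∎

By (1), distinct items share no atom, and two teams of one root are equal or have no device in common. Since $\mu$ is invertible in both models, computing the required variables is equivalent to computing each item on its consumers.

### A.2 Information

We prove the lower bounds for an abstract problem.

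**Definition (Task).** A *task* consists of atoms and items. Each atom is held by a nonempty set of devices, its site. Each item is a sum of atoms with pairwise disjoint sites, and has a nonempty set of consumers that must compute it. No atom occurs in two items.

The terms plain, summed and remote, and the cost $\kappa$, keep their meanings. Any set of roots of a normal program defines a task.

Fix a protocol of volume $C$ for a task, with messages $M_1,M_2,\dots$. For a family $Y$ of functions of the atoms, define $h(Y)$ as follows. In the finite model it is the entropy of $Y$ in base $|\mathbb F|$, for independent uniform atoms. In the real model it is the rank of the gradients of $Y$ at the origin.

In both models $h$ is monotone and submodular. Put

$$h(Y\mid Y')=h(Y,Y')-h(Y'),\qquad I(Y;Y'\mid Y'')=h(Y\mid Y'')-h(Y\mid Y',Y'').$$

The usual chain rules hold, $I$ is symmetric and nonnegative, and conditioning does not increase $h$. We also use three facts:

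- On linear forms, $h$ is the rank.
- $h(M_t)$ is at most the cost of $M_t$.
- If $Y$ is a function of $Y'$, differentiable in the real model, then $h(Y\mid Y')=0$.

Let $V_p^t$ be the *view* of $p$ before message $t$, consisting of its atoms and the messages it has received. Let $Z_p$ be the items that $p$ consumes. Let $\beta_p$ count those items, excluding plain items that $p$ holds, and put $\beta=\sum_p\beta_p$. If $M_t$ is received by $p$, define its *remainder*

$$\varepsilon_t=h(M_t\mid V_p^t,Z_p)\ge0.$$

**Lemma 6.** Each device $p$ receives at least $\beta_p$ words, and $C\ge\beta+\sum_t\varepsilon_t$.

*Proof.* If $p$ receives $M_t$, then

$$h(M_t)\ge h(M_t\mid V_p^t)=I(M_t;Z_p\mid V_p^t)+\varepsilon_t.$$

The mutual information term is the drop in $h(Z_p\mid V_p^t)$ caused by $M_t$. This quantity ends at $0$. It starts at $\beta_p$, because each counted item has an atom that $p$ does not hold, and items share no atoms. Sum over the messages received by $p$, and then over $p$. ∎

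### A.3 The cost of sums

**Definition (Blocks).** A partition of the summed items into *blocks* is valid if sites within a block are equal or disjoint, and sites of different blocks are disjoint. A summed item is *outgoing* if none of its consumers lies in any site of its block.

**Lemma 7.** For a valid partition with $N_{\rm out}$ outgoing items,

$$C\ \ge\ \beta+\sum_{c\text{ summed}}(s(c)-2)+N_{\rm out}.$$

*Proof.* Fix a block, with distinct sites $H_1,\dots,H_n$. Let $H_0$ be the possibly empty set of all other devices. We use the following notation:

- $X$ is the set of atoms in the block's items, and $\Omega$ is the set of all other atoms.
- $X_r$ is the part of $X$ with site $H_r$, and $X_0=\emptyset$.
- $O$ is the set of outgoing items of the block, and $J$ is the set of its other items.
- $T$ is the sequence of messages between different parts $H_0,\dots,H_n$, and $T^t$ is its portion before message $t$.

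By induction on $t$, the view $V_p^t$ of a device $p\in H_r$ is a function of $(\Omega,X_r,T^t)$.

*Step 1: $h(X\mid\Omega,J,T)=0$.* Fix $r\ge1$ and put $X_{-r}=X\setminus X_r$. Each message $M_t$ of $T$ is a function of $\Omega$, $T^t$ and one of $X_r$, $X_{-r}$. In the first case,

$$I(X_r;X_{-r}\mid\Omega,T^t,M_t)\le I(X_r,M_t;X_{-r}\mid\Omega,T^t)=I(X_r;X_{-r}\mid\Omega,T^t).$$

The second case is symmetric. The initial value is $0$, so $I(X_r;X_{-r}\mid\Omega,T)=0$.

Let $c$ be an item of the block and $p$ one of its consumers. Let $\xi$ be an atom of $c$ whose site $H_r$ does not contain $p$. Since $p$ computes $c$, both $c$ and $\xi$ are functions of $(\Omega,X_{-r},T)$. Hence

$$h(\xi\mid\Omega,T)=I(\xi;X_{-r}\mid\Omega,T)\le I(X_r;X_{-r}\mid\Omega,T)=0.$$

This covers every atom of an item in $O$. It covers all but at most one atom of an item in $J$, and the item itself determines the last one.

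*Step 2: an inequality for each message.* Write $h'(\cdot)=h(\cdot\mid\Omega,J)$. Put $Y_0=O$, and $Y_r=X_r$ for $r\ge1$. For $p\in H_r$, both $V_p^t$ and $Z_p$ are functions of $(\Omega,J,Y_r,T^t)$. For $r\ge1$ this uses the fact that $p$ consumes no item of $O$.

Let $M_t$ go from $H_u$ to $H_v$, with $u\ne v$, and set

$$g_t=\sum_{r=0}^n h'(M_t\mid Y_r,T^t)-(n-1)\,h'(M_t\mid T^t).$$

The term $r=u$ is zero, and the term $r=v$ is at most $\varepsilon_t$. Each of the other $n-1$ terms is at most $h'(M_t\mid T^t)$. Thus $g_t\le\varepsilon_t$. If $u=0$, then $M_t$ is a function of $(\Omega,T^t)$, and so $g_t=0$.

*Step 3: summation.* By the chain rule and Step 2, the remainders of the messages sent from $H_1\cup\dots\cup H_n$ total at least

$$\sum_t g_t=\sum_{r=0}^n h'(T\mid Y_r)-(n-1)h'(T).$$

Both $T$ and the $Y_r$ are functions of $(X,\Omega)$. With Step 1, this gives $h'(T)=h'(X)$ and $h'(T\mid Y_r)=h'(X)-h'(Y_r)$. Therefore

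$$\sum_t g_t=2h'(X)-\sum_{r=0}^n h'(Y_r).$$

These terms are ranks of linear forms. We have $h'(X)=|X|-|J|$ and $h'(Y_0)=|O|$. For $r\ge1$ we have $h'(Y_r)=|X_r|$, because each item of $J$ has its own atom outside $X_r$. So

$$\sum_t g_t=|X|-2|J|-|O|=\sum_{c\in J\cup O}(s(c)-2)+|O|.$$

Different blocks are charged for messages from disjoint sets of senders. Adding over blocks and applying Lemma 6 completes the proof. ∎

**Corollary 8.** If any two summed items of a task have the same team or teams with no common device, then $C\ge\sum_c\kappa(c)$.

*Proof.* Take one block per team. The outgoing items are then exactly the remote ones. In $\beta$, a plain item contributes $\kappa(c)$ and a summed item contributes $|B(c)|$. ∎

For a summed item, let $\rho(c)=1$ if $c$ is remote and $\rho(c)=0$ otherwise.

**Lemma 9.** Consider a protocol for all roots of a normal program. Let $S_1\subsetneq\dots\subsetneq S_m$ be sets of axes, and let $\mathcal C$ be the summed items of the roots whose set $\mathrm{ax}(x)$ is one of them. Then

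$$C\ge\sum_{c\in\mathcal C}\big(s(c)-1+\rho(c)\big).$$

*Proof.* Let $A_\ell$ be the atoms of the items in $\mathcal C$ that belong to $S_\ell$. For a site $H$ of $S_\ell$, let $Q^t_{\ell,H}$ consist of $A_1,\dots,A_{\ell-1}$ and the views $V_p^t$ of all $p\notin H$. We track $h(A_\ell\mid Q^t_{\ell,H})$.

It starts at the number of atoms of $A_\ell$ with site $H$. At the end, $Q^t_{\ell,H}$ determines each such atom whose item has a consumer outside $H$. An item $c$ has a consumer outside at least $s(c)-1+\rho(c)$ of its sites. So the total drop, over all $\ell$ and $H$, is at least the claimed sum.

A message $M_t$ can cause a drop only at sites containing its sender. These are nested, $H_1\supseteq\dots\supseteq H_m$. Write $Q_\ell=Q^t_{\ell,H_\ell}$. The drop at $H_\ell$ is at most

$$h(M_t\mid Q_\ell)-h(M_t\mid Q_\ell,A_\ell).$$

Since $Q_{\ell+1}$ contains $(Q_\ell,A_\ell)$, this is at most $h(M_t\mid Q_\ell)-h(M_t\mid Q_{\ell+1})$ for $\ell<m$. For $\ell=m$ it is at most $h(M_t\mid Q_m)$. The drops caused by $M_t$ therefore total at most $h(M_t)$. ∎

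### A.4 The main theorem

*Proof of Theorem 1.*

**Correctness.** We show, in program order, that every root and required variable receives its flat value. Inputs have their flat values. The operands of an $op$ lie under earlier roots and have been delivered, so its result has its flat value. A root's flat value is constant on sites, and so assigns a value to each atom. The routes bring each item to all its consumers, and Lemma 5 shows that assembly produces the flat values of the required variables. The result is required, so Lemma 4 applies.

**Volume for one root.** The teams of one root satisfy the hypothesis of Corollary 8, and the routes attain its bound.

**Comparison with [1].** Normalization preserves $\mathrm{vol}_0$, so assume that $e$ is normal. The collectives of the loops in one tree, together with local slices, evaluate that tree's equations. They form a protocol for its root, and hence cost at least as much as its delivery. Each loop belongs to one tree, so $\mathrm{vol}(e^\star)\le\mathrm{vol}_0(e)$.

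**Load.** Take a protocol for $x$ with load $L$. Lemma 6 gives $\beta_p\le L$. For a site $H$, let $\alpha_H$ count the items with an atom at $H$ and a consumer outside $H$. These items are linearly independent modulo the atoms held outside $H$. They are determined by those atoms and the messages leaving $H$. Hence $\alpha_H\le|H|L$.

In our routes, $H$ supplies a delegate only for items counted by $\alpha_H$. By the round-robin choice, a device is a delegate at most $\lceil L\rceil$ times. It takes part as owner or receiving consumer in at most $\beta_p\le L$ routes. In either role it sends at most $\delta$ words and receives at most $\delta$. The load is therefore at most $2\delta\lceil L\rceil$.

**Whole programs.** Take a protocol of volume $C$ for all roots. By Dilworth's theorem [12], a finite partial order whose largest antichain has size $w$ splits into $w$ chains. Applying Lemma 9 to each chain of sets $\mathrm{ax}(x)$, and using $\beta\le C$, gives

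$$\mathrm{vol}(e^\star)\le\beta+\sum_{c\text{ summed}}(s(c)-1)\le(w+1)C.$$

Suppose all summed roots have the same set $\mathrm{ax}(x)$. Their sites are then equal or disjoint, so the summed items form one valid block. Lemmas 7, 6 and 9 give, respectively,

$$\begin{aligned}
C&\ge\textstyle\sum_{\rm plain}\kappa(c)+\sum_{\rm summed}(\kappa(c)-\rho(c)),\\
C&\ge\textstyle\sum_{\rm plain}\kappa(c)+\sum_{\rm summed}|B(c)|,\\
C&\ge\textstyle\sum_{\rm summed}(s(c)-1+\rho(c)).
\end{aligned}$$

The first line says that $\mathrm{vol}(e^\star)\le C+R$. Adding all three and using $s(c)+|B(c)|-1\ge\kappa(c)$ gives $3C\ge2\,\mathrm{vol}(e^\star)$.

If the summed roots also share $K$, their teams are equal or disjoint. Corollary 8 then gives $C\ge\mathrm{vol}(e^\star)$. The deliveries together form a protocol for all roots, so $\mathrm{OPT}=\mathrm{vol}(e^\star)$. ∎

## B Extensions and limits

### B.1 Hierarchical networks

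*Proof of Theorem 2.* To *grow* a forest from a nonempty set $U$ to a set $W$, add the devices of $W\setminus U$ one at a time. Join each to an already present device with which it shares the longest prefix of coordinates. The new edge crosses between $\ell$-clusters exactly when the new device is the first in its $\ell$-cluster. Writing $U_\ell$ for the set of $\ell$-clusters that meet $U$, the forest has $|W_\ell\setminus U_\ell|$ crossing edges.

Broadcast a plain item along the forest grown from its site $H$ to its consumers $B$. This sends $|B_\ell\setminus H_\ell|$ words between $\ell$-clusters.

For a summed item, the sites are single devices by hypothesis. Let $A$ be the set of these devices. Choose $o\in A$ and $b\in B$ with the longest common prefix. Reduce along the tree grown from $\{o\}$ to $A$, send the sum to $b$ if $b\ne o$, and broadcast along the tree grown from $\{b\}$ to $B$. This sends

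$$|A_\ell|+|B_\ell|-2+\mathbf 1[A_\ell\cap B_\ell=\emptyset]$$

words between $\ell$-clusters. When $|A_\ell|=1$, this equals $|B_\ell\setminus A_\ell|$.

For the lower bound, fix $\ell$ and merge each $\ell$-cluster into one device. In each summed item, keep one atom per cluster of $A_\ell$ and set the others to zero. The crossing messages of any protocol for $x$ solve the resulting task. By (1), the teams $A_\ell$ are parallel subgrids of the mesh of clusters, so they are equal or disjoint. Corollary 8 gives exactly the counts above. ∎

### B.2 Where coding helps

**Item costs are not always additive.** On devices $1,\dots,4$, let subscripts indicate who holds an atom. Consider this abstract task.

| Item | Consumers | $\kappa$ |
|---|---|---|
| $U=u_1+u_2+u_3$ | all | 5 |
| $U'=u'_1+u'_2+u'_3$ | all | 5 |
| $W=v_2+v_3$ | 1, 4 | 3 |
| $W'=v'_1+v'_3$ | 2, 4 | 3 |

By Corollary 8, each item alone costs $\kappa$, for a total of 16. The following protocol uses 15 words.

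1. Accumulate $F=U+W$ along $2\to3\to1\to4$, and $F'=U'+W'$ along $1\to3\to2\to4$ (6 words).
2. Devices 1 and 2 send $F-v'_1$ and $F'-v_2$ to device 3 (2 words). Device 3 now knows $F-W'$ and $F'-W$, whose sum is $U+U'$.
3. Device 3 sends $U+U'$ to the others, and $F'-W$ to device 4 (4 words).
4. Device 4 recovers $W$ and then $U$, and sends $U$ to the others (3 words).

Every device now knows $U$ and $U'$. Devices 1 and 4 know $W=F-U$, and devices 2 and 4 know $W'=F'-U'$. So the hypothesis of Corollary 8 cannot be dropped.

*Proof of Proposition 3.* Take axes $a_1,\dots,a_w$, each of size $n=2^{w-1}$, so that $P=n^w$. For each $i$, a `#sum` loop over $a_i$ slices a replicated input by $r_{a_i}$, applies an $op$, and yields its result $x_i$, a vector of length $P^2$. A nest of tiling loops over all axes then slices each of the $w$ sums by all range variables. It applies a final $op$ to the $w$ slices and yields a vector of length one.

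This program is normal. Since $\mathrm{ax}(x_i)=\{a_i\}$, its width is $w$. Each entry of each sum has $n$ sites, which cover the mesh, and one consumer. Hence $\mathrm{vol}(e^\star)\ge wP^2(n-1)$.

Fix one of the $P^2$ positions. Its $w$ items have the same consumer. Identify each $[a_i]$ with $\{0,1\}^{w-1}$, and write $\xi_{i,k}$ for the atom of $x_i$ at this position and coordinate $k$. For $\alpha\in\{0,1\}^w$, let $\alpha^{-i}$ be $\alpha$ with its $i$th bit deleted. For each $\alpha\ne0$, the device $(\alpha^{-1},\dots,\alpha^{-w})$ sends the consumer

$$\varphi_\alpha=\sum_{i=1}^w(2\alpha_i-1)\,\xi_{i,\alpha^{-i}}.$$

In $\sum_{\alpha:\,\alpha_j=1}\varphi_\alpha$, the terms with $i\ne j$ cancel in pairs under flipping $\alpha_i$. What remains is $\sum_k\xi_{j,k}$, the $j$th item. Each position therefore costs at most $2^w-1=2n-1$ words.

Delivering the replicated inputs is free, and delivering the result costs $P(P-1)$. Thus $\mathrm{OPT}\le2nP^2$, and

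$$\frac{\mathrm{vol}(e^\star)}{\mathrm{OPT}}\ge\frac{w(n-1)}{2n}=(1-2^{1-w})\frac w2.\qquad∎$$
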